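# Alignment of operators on overlapping subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a sum of self-adjoint operators on a finite-dimensional multipartite system, and prescribe both the spectrum of each term and the subsystem it acts on. Is there a best way to align the terms? If all the subsystems coincide, Fan's majorization relation gives the answer. We extend that relation to overlapping subsystems: $X_{AB}+Y_{BC}$ is majorized by the sum of diagonal operators with the same spectra whose entries are sorted by the label of $B$. For local dimensions at least two, we obtain two classifications. First, a most aligned tuple, in the ordering of Alhejji and Knill, exists for all spectra if and only if the family of subsystems is hierarchical. Second, their "dual" conjecture, that sums of convex spectral functions of marginals have classical maximizers under a global spectral constraint, holds for a family if and only if the family avoids the patterns $\{A,AB,BC\}$ and $\{AC,AB,BC\}$. For such families and a maximally mixed background, we also prove the strong spin alignment conjecture. The main ingredient is a sharp bound on the trace norm of a product of two overlapping projectors of arbitrary ranks.

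## I. Introduction

How concentrated the spectrum of a sum can be depends on how well the summands can be made to point the same way. When only their spectra are constrained, the best choice is to diagonalize all of them in one basis, with their eigenvalues in the same order. This is Fan's relation [2],

$$\lambda\Big(\sum_i X_i\Big)\preceq\sum_i\lambda(X_i).\tag{1.1}$$

Here $\lambda(X)$ lists the eigenvalues of $X$ non-increasingly and $\preceq$ denotes majorization. Operators with such a common ordered eigenbasis are called *perfectly aligned*. Under further constraints, perfect alignment may be impossible. Alhejji and Knill introduced the following ordering for that situation [1].

**Definition I.1** (alignment). Let $(X_i)_i$ and $(Y_i)_i$ be tuples of self-adjoint operators with $\lambda(X_i)=\lambda(Y_i)$ for each $i$. The tuple $(Y_i)_i$ is *more aligned* than $(X_i)_i$ if $\sum_i w_iX_i\preceq\sum_i w_iY_i$ for every probability measure $w$.

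Their motivation was the spin alignment problem of Leditzky et al. [3]. It concerns mixtures $\sum_I\mu_I\,\rho_I\otimes Q^{\otimes I^c}$, where $\rho_I$ is a freely chosen state of the sites in $I$ and $Q$ is a fixed background state. The strong spin alignment conjecture of Ref. [1] asserts that tensor powers of a maximal eigenvector of $Q$ give a mixture that majorizes all others.

In that problem the free states may be taken to be pure. The alignment ordering, however, makes sense for all spectra, and this suggests a question. *If each term acts on a prescribed set of sites and has an arbitrary prescribed spectrum, for which families of sets is there a most aligned tuple?* The question is already nontrivial for two projectors.

**Example I.2.** Let $A$ and $C$ be qubits and let $B$ be a qutrit. Let $P_1$ and $P_2$ be projectors of rank $3$ on $AB$ and $BC$, respectively. As operators on $ABC$ they have rank $6$, so their overlap $\operatorname{tr}|P_1P_2|$ is at most $6$. Diagonal projectors reach only $5$. To know whether the best diagonal pair is most aligned, we have to decide whether entangled eigenvectors can push the overlap above $5$. We show that they cannot.

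We prove that two terms can always be optimally aligned (Thm. IV.3). For any number of terms on sites of dimension at least two, a most aligned tuple exists for all spectra exactly when the family is *hierarchical* (Thm. IV.4). The tuple is explicit: each term is diagonal, with its eigenvalues in a lexicographic order.

One may ask for less, namely a diagonal optimizer that is allowed to depend on the objective. Alhejji and Knill conjectured a "dual" form of this statement for all families and proved it for partitions [1, Sec. V]. We show that it holds exactly for a larger class of families, which we call *series-parallel* (Thm. V.1). It fails already for the family $\{A,AB,BC\}$ on three qubits.

The closest earlier results are the following. The overlap lemma of Ref. [1] gives our projector bound when the two ranks are at most $d_A$ and $d_C$, respectively. Alhejji reduced two-term majorization relations to statements about spectral projectors, and proved the strong conjecture for two sites [4]. Alhejji and Kelson-Packer used that reduction for a sum of two tensor products of positive semi-definite operators [5]. Song and Chen refuted the strong conjecture using the three pairs of three qubits and $Q=\mathbb 1/2$ [6]. Combined with Prop. IV.5 of Ref. [1], their example also refutes the dual conjecture for that family. Mitra proved the entropy form of spin alignment for three sites and for sparse families [7]. We obtain the majorization form for every series-parallel family when $Q$ is maximally mixed (Cor. IV.6).

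The paper is organized as follows. Sec. II fixes notation, and Sec. III defines the problems and the two classes of families. Sec. IV contains the alignment results. Sec. V treats the dual problem, and Sec. VI lists open problems. App. A contains the proof of the projector bound, and App. B that of a combinatorial lemma.

## II. Mathematical preliminaries

All spaces are finite-dimensional and complex. Each site $s\in[n]$ carries a space $\mathcal H_s$ of dimension $d_s\ge2$ with a computational basis $|1\rangle,\dots,|d_s\rangle$. For $I\subseteq[n]$, we write $\mathcal H_I=\bigotimes_{s\in I}\mathcal H_s$ and $d_I=\dim\mathcal H_I$, with $d_\emptyset=1$. In statements about three systems $A,B,C$, any of them may be one-dimensional.

An operator *on* $I$ is an operator on $\mathcal H_I$. We tensor it with identities as needed, but its spectrum and rank refer to $\mathcal H_I$ unless we say otherwise. It is *classical* if it is diagonal in the computational basis. The marginal of a state $\tau$ on $I$ is $\tau_I$. For positive semi-definite $X$, the sum of the $k$ largest eigenvalues is $\|X\|_{(k)}$.

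For self-adjoint $X$ and $Y$, we write $X\preceq Y$ if $\lambda(X)\preceq\lambda(Y)$. We use two standard characterizations [8]:

1. $X$ is a convex combination of unitary conjugates of $Y$.
2. $\operatorname{tr}X=\operatorname{tr}Y$ and $\operatorname{tr}(X-t)_+\le\operatorname{tr}(Y-t)_+$ for all real $t$, where $(\cdot)_+$ is the positive part.

We also use that $\operatorname{tr}(XY)\le\lambda(X)\cdot\lambda(Y)$, that the right side does not decrease when either operator is replaced by one that majorizes it, and that equality holds in Eq. 1.1 only for perfectly aligned operators.

Finally, by Jordan's lemma, the positive eigenvalues of $P_1+P_2-\mathbb 1$ for two projectors are the nonzero singular values of $P_1P_2$ (see [1, App. B]). Hence

$$\operatorname{tr}|P_1P_2|=\operatorname{tr}(P_1+P_2-\mathbb 1)_+.\tag{2.1}$$

## III. Local alignment problems

**Definition III.1** (local alignment problem). Let $\mathcal F$ be a nonempty family of subsets of $[n]$, and prescribe a spectrum in $\mathbb R^{d_I}$ for each $I\in\mathcal F$. A tuple $(X_I)_{I\in\mathcal F}$ is *feasible* if each $X_I$ is a self-adjoint operator on $I$ with the prescribed spectrum. A feasible tuple is *most aligned* if it is more aligned than every feasible tuple.

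Our candidates for optimal terms have the following form.

**Definition III.2** (sorted operators). Let $B\subseteq I$, and fix a total order on the computational basis of $\mathcal H_B$. A classical self-adjoint operator on $I$ is *$B$-sorted* if, whenever $b<b'$, every diagonal entry with $B$-label $b$ is at least every diagonal entry with $B$-label $b'$.

Sums of $B$-sorted operators are $B$-sorted, even when the summands act on different supersets of $B$.

**Definition III.3** (two classes of families). For a site $s$, let $\mathcal F_s=\{I\in\mathcal F:s\in I\}$. The family $\mathcal F$ is *hierarchical* if any two of the collections $\mathcal F_s$ are nested or disjoint.

Two sets $I,J$ *cross* if $I\cap J$, $I\setminus J$ and $J\setminus I$ are all nonempty. The family $\mathcal F$ is *series-parallel* if, whenever $I,J\in\mathcal F$ cross, every member that meets $I\setminus J$ contains $I\cap J$.

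The first term is borrowed from database theory [9]. Sunflowers $\{BA_1,\dots,BA_\ell\}$, with $B,A_1,\dots,A_\ell$ disjoint, are hierarchical. So is any family of paths that start at the root of a tree.

A family fails to be series-parallel exactly when there are distinct sites $a,b,c$ and three members whose intersections with $\{a,b,c\}$ are

$$\{a\},\{a,b\},\{b,c\}\qquad\text{or}\qquad\{a,c\},\{a,b\},\{b,c\}.$$

Hierarchical families are series-parallel, and so are families without crossing members. The name refers to the following decomposition, proven in App. B.

**Lemma III.4.** *A series-parallel family $\mathcal F$ with at least two members can be partitioned into nonempty families $\mathcal F'$ and $\mathcal F''$ such that either*

$$\Big(\bigcup\mathcal F'\Big)\cap\Big(\bigcup\mathcal F''\Big)=\bigcap\mathcal F\quad\text{(parallel)},\qquad\text{or}\qquad\bigcup\mathcal F'\subseteq\bigcap\mathcal F''\quad\text{(series)}.$$

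## IV. Results

### A. The overlap of two projectors

Put $r$ items into bins of capacity $d$, filling one bin after another. Bin $b$ then holds $\pi_b(r,d):=\min\{d,(r-(b-1)d)_+\}$ items. Define

$$\omega(r_1,r_2):=\sum_{b\ge1}\pi_b(r_1,d_A)\,\pi_b(r_2,d_C).\tag{4.1}$$

This is the trace of the product of two $B$-sorted projectors, of rank $r_1$ on $AB$ and rank $r_2$ on $BC$. If $r_1=kd_A+a$ and $r_2=kd_C+c$ for an integer $k\ge0$, with $0\le a\le d_A$ and $0\le c\le d_C$, then $\omega=kd_Ad_C+ac$. If there is no such $k$, then $\omega=\min(r_1d_C,r_2d_A)$.

**Theorem IV.1.** *If $P_1$ is a projector of rank $r_1$ on $AB$ and $P_2$ is a projector of rank $r_2$ on $BC$, then*

$$\operatorname{tr}\big|(P_1\otimes\mathbb 1_C)(\mathbb 1_A\otimes P_2)\big|\le\omega(r_1,r_2).\tag{4.2}$$

*Equality holds for $B$-sorted projectors.*

The proof is in App. A. The corresponding bounds in Refs. [4, 5] come from counting dimensions, which limits the rank of $P_1P_2$. That route is closed here. For maximally entangled vectors on two overlapping pairs of qudits, $P_1P_2$ has $d$ singular values equal to $1/d$. Its rank is then as large as possible, and yet Eq. 4.2 is saturated.

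We record one consequence for the negativity [10] before returning to alignment.

**Corollary IV.2.** *Let $\rho$ be a state on $RA$ with $d_A=d$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_R$, padded with zeros. The partial transpose of $\rho$ satisfies*

$$\|\rho^{\Gamma}\|_1\le\sum_{b\ge1}\Big(\sum_{a=1}^{d}\sqrt{\lambda_{(b-1)d+a}}\Big)^2,$$

*and the bound is attained for every $\rho_R$ and $d$.*

*Proof.* Write $\rho=\sum_b|v_b\rangle\langle v_b|$, and define $V:\mathcal H_R\to\mathcal H_{AB}$ by $\langle a,b|V|i\rangle=\langle i,a|v_b\rangle$. Let $V':\mathcal H_R\to\mathcal H_{BC}$ be the same map with a copy $C$ in place of $A$. Then

$$\langle j,c|(V^*\otimes\mathbb 1_C)(\mathbb 1_A\otimes V')|a,i\rangle=\langle i,c|\rho|j,a\rangle=\langle i,a|\rho^\Gamma|j,c\rangle.$$

By polar decomposition, $\|\rho^\Gamma\|_1=\|XY\|_1$, where $X=(VV^*)^{1/2}$ acts on $AB$ and $Y=(V'V'^*)^{1/2}$ acts on $BC$. Up to zeros, both have the eigenvalues $\sqrt{\lambda_i}$. Each is therefore an integral over $u>0$ of projectors of rank $r(u)=|\{i:\sqrt{\lambda_i}>u\}|$. The triangle inequality and Thm. IV.1 give

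$$\|XY\|_1\le\iint\omega(r(u),r(u'))\,du\,du'=\sum_b\Big(\int\pi_b(r(u),d)\,du\Big)^2,$$

which is the stated bound.

For equality, take $|v_b\rangle=\sum_a\sqrt{\lambda_{(b-1)d+a}}\,|(b-1)d+a\rangle_R|a\rangle_A$ in an eigenbasis of $\rho_R$. These vectors have orthogonal supports on $R$, and the $b$th contributes the $b$th term of the bound. ∎

When $d\ge\operatorname{rank}\rho_R$, this is the known pure-state value [10]. The related problem with both marginals fixed is studied in Ref. [11].

### B. Fan's relation for two overlapping terms

**Theorem IV.3.** *Let $X_0$ on $AB$ and $Y_0$ on $BC$ be $B$-sorted for the same order. If $X$ on $AB$ and $Y$ on $BC$ are self-adjoint with $X\preceq X_0$ and $Y\preceq Y_0$, then*

$$X\otimes\mathbb 1_C+\mathbb 1_A\otimes Y\preceq X_0\otimes\mathbb 1_C+\mathbb 1_A\otimes Y_0.\tag{4.3}$$

For $d_A=d_C=1$, this is Fan's relation. The passage from projectors to general spectra is due to Alhejji, who used linear programming [4]. We give a short integral version of it.

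*Proof.* The operators majorized by $X_0+Y_0$ form a convex set, so we may assume $\lambda(X)=\lambda(X_0)$ and $\lambda(Y)=\lambda(Y_0)$. Fix $t\in\mathbb R$. Let $P_1(u)$ be the spectral projector of $X$ for $(u,\infty)$, and let $P_2(u)$ be that of $Y$ for $[t-u,\infty)$. Denote their ranks by $r_1(u)$ and $r_2(u)$. Then

$$X+Y-t=\int_{\mathbb R}\big(P_1(u)+P_2(u)-\mathbb 1\big)\,du,$$

and the integrand vanishes for large $|u|$. The function $\operatorname{tr}(\cdot)_+$ is convex and positively homogeneous. By Eq. 2.1 and Thm. IV.1,

$$\operatorname{tr}(X+Y-t)_+\le\int\omega(r_1(u),r_2(u))\,du.$$

The corresponding spectral projectors of $X_0$ and $Y_0$ are $B$-sorted and have the same ranks. So the last integrand counts the basis vectors of $ABC$ whose eigenvalues $x$ under $X_0$ and $y$ under $Y_0$ satisfy $t-y\le u<x$. Each basis vector contributes $(x+y-t)_+$ to the integral, which therefore equals $\operatorname{tr}(X_0+Y_0-t)_+$. The two sides of Eq. 4.3 have equal traces, and the claim follows. ∎

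### C. Existence of a most aligned tuple

Number the sites so that $|\mathcal F_1|\ge\dots\ge|\mathcal F_n|$. Order the computational basis of each $\mathcal H_I$ lexicographically, with earlier sites more significant. Let $X_I^{\mathrm{lex}}$ be the classical operator on $I$ whose diagonal, read in this order, is $\lambda(X_I)$.

**Theorem IV.4.** *Fix local dimensions $d_s\ge2$. A most aligned tuple exists for every choice of spectra if and only if $\mathcal F$ is hierarchical. In that case $(X_I^{\mathrm{lex}})_{I\in\mathcal F}$ is most aligned. In particular, for all self-adjoint $X_I$ on $I$,*

$$\sum_{I\in\mathcal F}X_I\otimes\mathbb 1_{I^c}\preceq\sum_{I\in\mathcal F}X_I^{\mathrm{lex}}\otimes\mathbb 1_{I^c}.\tag{4.4}$$

*Proof.* Suppose $\mathcal F$ is hierarchical. Non-negative weights can be absorbed into the terms, so it suffices to prove Eq. 4.4. Our numbering has the following property:

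(O) If sites $s<t$ lie in a common member, then every member containing $t$ contains $s$.

Property (O) passes to subfamilies. Keeping the numbering fixed, we prove Eq. 4.4, as a relation between operators on $\bigcup\mathcal F$, for all families with property (O). We induct on $|\mathcal F|$, and the case of one member is trivial.

Let $B=\bigcap\mathcal F$. By (O), $B$ is an initial segment of every member, so every $X_I^{\mathrm{lex}}$ is $B$-sorted. Let $s$ be the first site in $\bigcup\mathcal F\setminus B$. Put $\mathcal F'=\mathcal F_s$ and $\mathcal F''=\mathcal F\setminus\mathcal F_s$. Both are nonempty. By (O), a site outside $B$ that lies in a member of $\mathcal F'$ lies in no member of $\mathcal F''$. So $\bigcup\mathcal F'$ and $\bigcup\mathcal F''$ intersect in $B$.

By induction, the sum over each subfamily is majorized by its lexicographic counterpart, which is $B$-sorted. Thm. IV.3 completes the step.

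Now suppose $\mathcal F$ is not hierarchical. There are sites $a,b$ and members $I,J,K$ with $a\in(I\cap K)\setminus J$ and $b\in(I\cap J)\setminus K$. Prescribe a simple spectrum for $X_I$. For $X_K$, prescribe the spectrum of $Y\otimes\mathbb 1_{K\setminus I}$, where $Y$ has simple spectrum on $I\cap K$. Do likewise for $X_J$, and choose the other spectra arbitrarily. Assume a most aligned tuple exists.

The terms on $I$ and $K$ can be perfectly aligned within the constraints, by taking both to be $(I\cap K)$-sorted. By the equality condition in Eq. 1.1, they are then perfectly aligned in the most aligned tuple too. Let $\Pi_K$ be the projector onto the top eigenspace of $X_K$. Comparing multiplicities on $\mathcal H_{[n]}$ shows that $\Pi_K$ is also the spectral projector of $X_I$ for its $d_{I\setminus K}$ largest eigenvalues. Thus $\Pi_K$ acts trivially outside $I$ and outside $K$. Its rank forces $\Pi_K=|u\rangle\langle u|_{I\cap K}\otimes\mathbb 1$ for a unit vector $u$. In the same way, $\Pi_J=|v\rangle\langle v|_{I\cap J}\otimes\mathbb 1$.

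Both projectors belong to top segments of the spectrum of $X_I$, so they are nested. By symmetry, assume $\Pi_K\le\Pi_J$. Since $b\in I\cap J$, all unit vectors in the range of $\Pi_J$ have the same marginal on $b$. Since $b\notin K$, the range of $\Pi_K$ contains unit vectors with different marginals on $b$. This is a contradiction. ∎

### D. Series-parallel families and spin alignment

A series-parallel family need not have a single optimal tuple. Still, its classical tuples together dominate all others.

**Proposition IV.5.** *Let $\mathcal F$ be series-parallel, let $B\subseteq\bigcap\mathcal F$, and fix an order on the basis of $\mathcal H_B$. For every feasible tuple $(X_I)$, the operator $\sum_IX_I$ on $\bigcup\mathcal F$ is a convex combination of unitary conjugates of sums $\sum_IX_I'$, where each $(X_I')$ is a feasible tuple of $B$-sorted operators.*

*Proof.* We induct on $|\mathcal F|$, and the case of one member is trivial. We may enlarge $B$ to $\bigcap\mathcal F$, ordering the new labels first by the old ones. Split $\mathcal F$ as in Lem. III.4. Both parts are series-parallel.

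In the parallel case, apply the hypothesis with the set $B$ to both parts. This writes $\sum_IX_I$ as a convex combination of operators $X+Y$, where $X$ on $\bigcup\mathcal F'$ and $Y$ on $\bigcup\mathcal F''$ are unitary conjugates of sums $X_0$ and $Y_0$ of feasible $B$-sorted terms. Thm. IV.3 gives $X+Y\preceq X_0+Y_0$, as required.

In the series case, put $E=\bigcap\mathcal F''$, so that $B\subseteq\bigcup\mathcal F'\subseteq E$. By the hypothesis for $\mathcal F'$ and convexity, we may replace the sum over $\mathcal F'$ by a unitary conjugate of one sum $X_0$ of feasible $B$-sorted terms. Order the basis of $\mathcal H_E$ first by the $B$-label and then by decreasing entry of $X_0$. In this order $X_0$ is $E$-sorted, and every $E$-sorted operator is $B$-sorted. Apply the hypothesis to $\mathcal F''$ with the set $E$ and this order. Then conclude as before, using Thm. IV.3 with $E$ as the shared system. ∎

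**Corollary IV.6.** *Let all sites have dimension $d$, let $Q=\mathbb 1/d$, and let $\mu$ be a probability measure with series-parallel support. For all states $\rho_I$,*

$$\sum_I\mu_I\,\rho_I\otimes Q^{\otimes I^c}\preceq\sum_I\mu_I\,|1\rangle\langle1|^{\otimes I}\otimes Q^{\otimes I^c}.$$

*Proof.* Prop. IV.5 of Ref. [1] states that this relation holds for every $\mu$ when all the $\rho_I$ are classical. By our Prop. IV.5, the left side is a convex combination of unitary conjugates of such classical mixtures. ∎

## V. The "dual" problem

Let $p$ be a probability vector of length $d_{[n]}$. For each $I\in\mathcal F$, let $f_I$ be a continuous, convex, unitarily invariant function on the states of $I$. The dual problem of Ref. [1] is to maximize over states $\tau$

$$\sum_{I\in\mathcal F}f_I(\tau_I)\qquad\text{subject to}\qquad\lambda(\tau)\preceq p.\tag{5.1}$$

It was conjectured there that a classical optimal point always exists.

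**Theorem V.1.** *Fix local dimensions $d_s\ge2$. The following are equivalent.*

1. *$\mathcal F$ is series-parallel.*
2. *For all prescribed spectra and every real-valued, convex, unitarily invariant function $\phi$ of self-adjoint operators, $\phi(\sum_IX_I)$ is maximized over feasible tuples at a classical tuple.*
3. *For all $p$ and $(f_I)_{I\in\mathcal F}$, the problem in Eq. 5.1 has a classical optimal point.*

*Proof.* $(1)\Rightarrow(2)$ follows from Prop. IV.5, since there are finitely many classical feasible tuples.

$(2)\Rightarrow(3)$. Let $\tau$ be optimal and let $\varepsilon>0$. A continuous convex function on a compact convex set is the supremum of its affine minorants. So there are self-adjoint $X_I$ with $\operatorname{tr}(X_I\,\cdot\,)\le f_I$ on states and $\operatorname{tr}(X_I\tau_I)\ge f_I(\tau_I)-\varepsilon$. By unitary invariance, the first inequality also holds for every unitary conjugate of $X_I$.

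Apply (2) to $\phi(H)=p^\downarrow\cdot\lambda(H)$ to obtain a classical tuple $(X_I')$. There is a classical state $\sigma$ with spectrum $p$ such that $\phi(\sum_IX_I')=\sum_I\operatorname{tr}(X_I'\sigma_I)$. Hence

$$\sum_If_I(\tau_I)-\varepsilon|\mathcal F|\le\phi\Big(\sum_IX_I\Big)\le\phi\Big(\sum_IX_I'\Big)\le\sum_If_I(\sigma_I).$$

There are finitely many classical states with spectrum $p$, so one of them is optimal.

$(3)\Rightarrow(1)$. Suppose $\mathcal F$ is not series-parallel. There are members $I,J,K$ and sites

$$a\in(I\cap K)\setminus J,\qquad b\in(I\cap J)\setminus K,\qquad c\in J\setminus I.$$

Put $r=d_{I\setminus(J\cup K)}+1$, $m=r\,d_{I^c}$, $\kappa_J=1/d_{(I\cup J)^c}$ and $\kappa_K=1/d_{(I\cup K)^c}$. Let $p$ be uniform on $m$ points, and take the objective

$$2\|\tau_I\|_{(r)}+\kappa_J\lambda_1(\tau_J)+\kappa_K\lambda_1(\tau_K).\tag{5.2}$$

At a classical feasible state, the objective equals $\operatorname{tr}\tau(2P+Y)$. Here $P$ is a classical projector of rank $r$ on $I$, and

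$$Y=\kappa_J|x\rangle\langle x|_J+\kappa_K|y\rangle\langle y|_K$$

for some strings $x,y$. Since $0\le Y\le2$, the $m$ largest diagonal entries of $2P+Y$ can be taken in the range of $P\otimes\mathbb 1_{I^c}$. Moreover, $\operatorname{tr}_{I^c}Y=\Pi_J+\Pi_K$, where $\Pi_J$ and $\Pi_K$ now denote the projectors on $I$ onto the strings that agree with $x$ on $I\cap J$ and with $y$ on $I\cap K$, respectively. They satisfy $\Pi_J+\Pi_K\le\mathbb 1+\Pi_J\Pi_K$ and $\operatorname{rank}(\Pi_J\Pi_K)\le r-1$. The classical value is therefore at most

$$\frac{2m+\operatorname{tr}P(\Pi_J+\Pi_K)}{m}\le\frac{2m+2r-1}{m}.\tag{5.3}$$

To exceed this, let $y$ consist of ones, and let $x$ consist of ones except for a $2$ at $c$. For $s\in\{a,b\}$, let $e_s\in\mathcal H_I$ be the basis vector with a $2$ at $s$ and ones elsewhere. Put

$$\psi=(e_a+e_b)/\sqrt2,\qquad P=\Pi_J\Pi_K+|\psi\rangle\langle\psi|,\qquad H=2P+Y.$$

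The projector $P$ has rank $r$, and $(\Pi_J+\Pi_K)\psi=\psi$. So $P\otimes\mathbb 1_{I^c}$ has rank $m$, and $\operatorname{tr}[(P\otimes\mathbb 1_{I^c})H]=2m+2r-1$. However,

$$Y\big(\psi\otimes|1\cdots1\rangle\big)=\frac{\kappa_K}{\sqrt2}\,e_b\otimes|1\cdots1\rangle$$

lies outside the range of $P\otimes\mathbb 1_{I^c}$. Thus this projector does not commute with $H$. A maximizer $\Pi$ of $\operatorname{tr}(\Pi H)$ among projectors of rank $m$ does commute with $H$, so $\operatorname{tr}(\Pi H)>2m+2r-1$. The state $\tau=\Pi/m$ is feasible. Its objective value is at least $\operatorname{tr}(\tau H)$, which exceeds Eq. 5.3. ∎

**Example V.2.** For three qubits with $I=\{a,b\}$, $J=\{b,c\}$ and $K=\{a\}$, we have $r=2$ and $m=4$. Classical states give at most $11/4$. The four largest eigenvalues of $H$ are $7/2$, $5/2$, $(7+\sqrt{17})/4$ and $(5+\sqrt{17})/4$. Their average is $(18+\sqrt{17})/8>11/4$.

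For hierarchical families, one classical state serves all objectives at once.

**Corollary V.3.** *If $\mathcal F$ is hierarchical, then for every state $\tau$ there is a classical state $\sigma\preceq\tau$ such that $\tau_I\preceq\sigma_I$ for all $I\in\mathcal F$.*

*Proof.* Let $P_{I,k}$ project onto the first $k$ basis vectors of $\mathcal H_I$ in lexicographic order. It suffices to find a classical $\sigma\preceq\tau$ with $\operatorname{tr}(P_{I,k}\sigma_I)\ge\|\tau_I\|_{(k)}$ for all $I$ and $k$. By the minimax theorem, it is enough to satisfy each convex combination of these inequalities separately.

Given weights $w_{I,k}$, let $X_I$ be perfectly aligned with $\tau_I$ and satisfy $X_I^{\mathrm{lex}}=\sum_kw_{I,k}P_{I,k}$. By Eq. 4.4,

$$\sum_{I,k}w_{I,k}\|\tau_I\|_{(k)}=\operatorname{tr}\Big(\tau\sum_IX_I\Big)\le\lambda(\tau)\cdot\lambda\Big(\sum_IX_I^{\mathrm{lex}}\Big).$$

The right side equals $\sum_{I,k}w_{I,k}\operatorname{tr}(P_{I,k}\sigma_I)$ for a classical $\sigma$ with the spectrum of $\tau$. ∎

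**Remark V.4.** Applying Thm. IV.3 to spectral projectors of $\tau_{AB}$ and $\tau_{BC}$ gives, with $\omega=\omega(r_1,r_2)$,

$$\|\tau_{AB}\|_{(r_1)}+\|\tau_{BC}\|_{(r_2)}\le\|\tau_{ABC}\|_{(\omega)}+\|\tau_{ABC}\|_{(r_1d_C+r_2d_A-\omega)}.$$

For every global spectrum, some classical state attains equality. The case $d_B=r_1=r_2=1$ is the three-party polygon inequality [12]. The spectra of overlapping marginals have an asymptotic characterization by recoupling coefficients [13], and these are explicit linear constraints on them.

## VI. Concluding remarks

We determined which families of subsystems always admit a most aligned tuple, and which always admit classical optimizers. Our results do not settle the entropy form of the spin alignment conjecture in general. We close with three questions.

1. (**Other backgrounds**) Does Cor. IV.6 hold for sunflowers when $Q$ is not maximally mixed? Our proof uses that each term acts as the identity outside its subsystem.
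2. (**Pure terms**) The counterexample in Thm. V.1 uses a projector of rank at least two. So Cor. IV.6 may hold for more supports. It fails for the triangle [6]. Does it hold for the edges of a tree?
3. (**Equality**) Which pairs of projectors saturate Eq. 4.2? The maximally entangled example shows that they need not commute.

## Appendix A: Proof of the projector bound

We perturb a maximizing pair along a family of curves indexed by a basis of operators on $B$, and sum the second derivatives. Averaging second variations over a natural family of vector fields is a method of Lawson and Simons [14]. The anticommuting operators $S$ and $D$ below are standard in the study of two projectors [15].

For operators $X,Y$ on $ABC$, define

$$\langle X,Y\rangle:=\operatorname{tr}\big[(\operatorname{tr}_BX)^*\operatorname{tr}_BY\big],\qquad q(X):=\langle X,X\rangle\ge0.$$

This form is real and symmetric on self-adjoint operators, and $\langle X,Y\rangle\ge0$ if $X,Y\ge0$. Let $M$ run over a Hilbert–Schmidt orthonormal basis of the self-adjoint operators on $B$. Then

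$$\sum_MMXM=(\operatorname{tr}_BX)\otimes\mathbb 1_B,\qquad\sum_M\operatorname{tr}(X^*MYM)=\langle X,Y\rangle.\tag{A.1}$$

A *reflection* is a self-adjoint unitary. For a reflection $R$, put

$$R_M(t):=e^{t[M,R]/2}\,R\,e^{-t[M,R]/2}.$$

This is a unitary conjugate of $R$. If $R$ acts on $AB$ only, or on $BC$ only, then so does the conjugating unitary. For reflections $R$ and $F$, define

$$L(R,F):=\frac12\sum_M\frac{d^2}{dt^2}\Big|_{t=0}\operatorname{tr}\big(R_M(t)F_M(t)\big).$$

**Lemma A.1.** *For all reflections $R,F$ on $ABC$,*

$$L(R,F)=q(\mathbb 1-RF)-q(R)-q(F)+\langle R,F\rangle+\tfrac12\langle R,RFR\rangle+\tfrac12\langle F,FRF\rangle.\tag{A.2}$$

*Proof.* The commutator $[M,R]$ anticommutes with $R$, so $R_M(t)=e^{t[M,R]}R$. The derivatives at $t=0$ are

$$R_M'=M-RMR,\qquad R_M''=MRM+RMRMR-M^2R-RM^2.$$

By Eq. A.1,

$$\sum_M\operatorname{tr}(R_M''F)=\langle R,F\rangle+\langle R,RFR\rangle-2\langle\mathbb 1,RF\rangle,$$

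$$\sum_M\operatorname{tr}(R_M'F_M')=q(\mathbb 1)-q(R)-q(F)+q(RF),$$

where $\langle\mathbb 1,RF\rangle=d_B\operatorname{tr}(RF)$ is real. Add the second line to the average of the first line and its counterpart with $R$ and $F$ exchanged. ∎

Now let $P_1$ be a projector on $AB$ and $P_2$ a projector on $BC$. Put

$$S=P_1+P_2-\mathbb 1,\qquad D=P_1-P_2,\qquad F_\pm=S\pm D.$$

The operators $F_+=2P_1-\mathbb 1$ and $F_-=2P_2-\mathbb 1$ are reflections, and

$$S^2+D^2=\mathbb 1,\qquad SD=-DS=[P_2,P_1].$$

If $W$ is self-adjoint, commutes with $S$ and anticommutes with $D$, then

$$F_\pm WF_\pm=W(\mathbb 1-2D^2\pm2SD).\tag{A.3}$$

The next lemma is where we use that the two projectors share only $B$.

**Lemma A.2.** *We have $\operatorname{tr}_B(SD)=0$. For $W$ as above, $\langle S,WD^2\rangle=-\langle D,WSD\rangle$.*

*Proof.* Expand the projectors in blocks with respect to $B$. Both $\operatorname{tr}_B(P_1P_2)$ and $\operatorname{tr}_B(P_2P_1)$ equal $\sum_{b,b'}(P_1)_{bb'}\otimes(P_2)_{b'b}$, which proves the first claim.

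Next, $\operatorname{tr}_BF_-$ acts on $C$ only, so it commutes with $F_+$. Likewise, $\operatorname{tr}_BF_+$ commutes with $F_-$. Hence $\langle F_\mp,W-F_\pm WF_\pm\rangle=0$. By Eq. A.3, this reads

$$\langle S\mp D,\;WD^2\mp WSD\rangle=0.$$

Adding the two equations gives the second claim. ∎

**Lemma A.3.** *If $P_1$ and $P_2$ do not commute, then $L(F_+,F_-)>0$.*

*Proof.* We have $\mathbb 1-F_+F_-=2D^2+2SD$. Using $F_\mp=2S-F_\pm$ and Eq. A.3 with $W=S$, we also have

$$F_\pm F_\mp F_\pm=S-4SD^2\pm(4S^2D-D).$$

Substitute these into Eq. A.2, and then use Lem. A.2 and $D-S^2D=D^3$:

$$\begin{aligned}\tfrac14L(F_+,F_-)&=q(D^2)-q(D)-\langle S,SD^2\rangle+\langle D,S^2D\rangle\\&=q(D^2)-q(D)+2\langle D,S^2D\rangle\\&=q(D^2)-q(D^3)+q(S^2D).\end{aligned}$$

Since $-\mathbb 1\le D\le\mathbb 1$, we have $D^2\pm D^3\ge\frac12D^2(\mathbb 1-D^2)=\frac12S^2D^2\ge0$. Therefore

$$q(D^2)-q(D^3)=\langle D^2+D^3,D^2-D^3\rangle\ge\tfrac14q(S^2D^2).$$

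The operator $S^2D^2=(SD)^*(SD)$ is positive semi-definite and nonzero, so its partial trace is nonzero. ∎

From here on, let $\Pi_+$, $\Pi_-$ and $Z$ be the projectors onto the positive, negative and null spectral subspaces of $S$. Put $W=\Pi_+-\Pi_-$. The reflections $R_\pm=W\pm Z$ satisfy $R_\pm S=|S|$.

**Lemma A.4.** *The average $\bar L:=\frac14\sum_{\eta,\theta\in\{\pm\}}L(R_\eta,F_\theta)$ is non-negative.*

*Proof.* Put $G=|S|$ and $T=\mathbb 1-G-Z$. Then $T\ge0$, $TZ=0$ and $WT=W-S$. Because $D$ anticommutes with $S$, we have $D\Pi_\pm=\Pi_\mp D$. So $D$ anticommutes with $W$, and it commutes with $G$, $Z$ and $T$. Also,

$$\mathbb 1-R_\eta F_\theta=(T+Z)-\theta WD-\eta\theta ZD.$$

Averaging the terms of Eq. A.2 over $\eta$ and $\theta$ gives

$$\begin{aligned}q(\mathbb 1-R_\eta F_\theta)&\;\mapsto\;q(T+Z)+q(WD)+q(ZD),\\q(R_\eta)+q(F_\theta)&\;\mapsto\;q(W)+q(Z)+q(S)+q(D),\\\langle R_\eta,F_\theta\rangle&\;\mapsto\;\langle W,S\rangle,\\\langle R_\eta,R_\eta F_\theta R_\eta\rangle&\;\mapsto\;\langle W,S\rangle,\\\langle F_\theta,F_\theta R_\eta F_\theta\rangle&\;\mapsto\;\langle W,S\rangle-2\langle S,WD^2\rangle+2\langle D,GD\rangle.\end{aligned}$$

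The last line uses Eq. A.3. By Lem. A.2, it equals $\langle W,S\rangle+4\langle D,GD\rangle$. Thus

$$\bar L=q(T+Z)-q(Z)-q(WT)+q(WD)+q(ZD)-q(D)+2\langle D,GD\rangle.$$

The last two terms sum to $q(GD)-q(TD+ZD)$. Moreover, $q(WD)=q(WTD)$, since $WD-WTD=SD$ has zero partial trace. Expanding, we obtain

$$\begin{aligned}\bar L=q(GD)&+2\big[\langle T,Z\rangle-\langle TD,ZD\rangle\big]\\&+\big[q(T)-q(WT)+q(WTD)-q(TD)\big].\end{aligned}\tag{A.4}$$

The first summand is non-negative. The second equals

$$\langle T(\mathbb 1+D),Z(\mathbb 1-D)\rangle+\langle T(\mathbb 1-D),Z(\mathbb 1+D)\rangle,$$

which is non-negative because all four arguments are positive semi-definite.

For the third, put

$$\alpha=\operatorname{tr}_B(\Pi_+T),\qquad\beta=\operatorname{tr}_B(\Pi_-T),\qquad\zeta=\operatorname{tr}_B(\Pi_-TD\Pi_+).$$

The partial traces of $T$, $WT$, $TD$ and $WTD$ are $\alpha+\beta$, $\alpha-\beta$, $\zeta^*+\zeta$ and $\zeta^*-\zeta$, respectively. So the third summand is $4\operatorname{tr}(\alpha\beta)-4\operatorname{Re}\operatorname{tr}(\zeta^2)$.

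The $2\times2$ block matrix with entries $\Pi_\eta T(\mathbb 1+D)\Pi_\theta$ is positive semi-definite. Taking the partial trace of each entry gives the first inequality below, and a unitary conjugation gives the second:

$$\begin{pmatrix}\alpha&\zeta^*\\\zeta&\beta\end{pmatrix}\ge0,\qquad\begin{pmatrix}\beta&-\zeta\\-\zeta^*&\alpha\end{pmatrix}\ge0.$$

The trace of their product is $2\operatorname{tr}(\alpha\beta)-2\operatorname{Re}\operatorname{tr}(\zeta^2)$, and it is non-negative. ∎

*Proof of Thm. IV.1.* Fix $\varepsilon>0$. On the compact set of pairs of projectors on $AB$ and $BC$ with ranks $r_1$ and $r_2$, maximize

$$\Phi(P_1,P_2)=\operatorname{tr}|S|+\varepsilon\operatorname{tr}(F_+F_-).$$

Take a maximizing pair and form $F_\pm$ and $R_\pm$ from it. For each $M$ and $t$, the reflections $(F_\pm)_M(t)$ correspond to another admissible pair. Consider

$$g_M(t)=\frac14\sum_{\eta,\theta}\operatorname{tr}\big[(R_\eta)_M(t)\,(F_\theta)_M(t)\big]+\varepsilon\operatorname{tr}\big[(F_+)_M(t)\,(F_-)_M(t)\big].$$

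For every reflection $R$ and self-adjoint $X$, we have $\operatorname{tr}(RX)\le\operatorname{tr}|X|$. So $g_M(t)$ is at most the value of $\Phi$ at the perturbed pair, with equality at $t=0$. Hence $g_M$ has a maximum at $t=0$. Summing the second derivatives gives

$$\bar L+\varepsilon L(F_+,F_-)\le0.$$

By Lems. A.3 and A.4, the maximizing projectors commute. For this pair,

$$\operatorname{tr}|P_1P_2|=\operatorname{tr}(P_1P_2)=\operatorname{tr}\big[(\operatorname{tr}_AP_1)(\operatorname{tr}_CP_2)\big].$$

The eigenvalues of $\operatorname{tr}_AP_1$ on $B$ lie in $[0,d_A]$ and sum to $r_1$. They are therefore majorized by $(\pi_b(r_1,d_A))_b$. The analogous statement holds for $\operatorname{tr}_CP_2$. So the overlap of the maximizing pair is at most $\omega(r_1,r_2)$.

By Eq. 2.1, every pair satisfies $2\operatorname{tr}|P_1P_2|=\operatorname{tr}|S|+\operatorname{tr}S$, and $\operatorname{tr}S$ depends only on the ranks. Also, $|\operatorname{tr}(F_+F_-)|\le d_Ad_Bd_C$. Comparing an arbitrary pair with the maximizer gives

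$$\operatorname{tr}|P_1P_2|\le\omega(r_1,r_2)+\varepsilon\,d_Ad_Bd_C.$$

Let $\varepsilon\to0$. ∎

## Appendix B: Proof of Lem. III.4

Deleting $\bigcap\mathcal F$ from every member preserves the hypothesis, and restoring it preserves the conclusion. So assume $\bigcap\mathcal F=\emptyset$.

Form the graph in which two members are adjacent when they intersect. If it is disconnected, a component and its complement give a parallel partition. If one member contains all the others, taking that member alone as $\mathcal F''$ gives a series partition.

In the remaining case, some two distinct inclusion-maximal members intersect. Any such pair crosses. Choose such a pair $I,J$ with $E=I\cap J$ as small as possible.

First, every maximal member $N$ that meets $E$ contains $E$. If $N$ meets $I\setminus J$ or $J\setminus I$, this is the series-parallel condition. Otherwise $N\ne I$ and $\emptyset\ne N\cap I\subseteq E$, so minimality gives $N\cap I=E$.

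Second, let $U$ be the union of the maximal members that contain $E$. We claim that every member $K$ containing a site $s\in U\setminus E$ contains $E$. Indeed, $s$ lies in a maximal member $N\supseteq E$, and it is missing from one of $I,J$, say $I$. Then $N$ and $I$ cross, and $K$ meets $N\setminus I$. Hence $K\supseteq N\cap I\supseteq E$.

By the second fact, every member that meets $U$ meets $E$. By the first, such a member lies in $U$. Since the graph is connected, all members lie in $U$. By the second fact again, each member contains $E$ or is contained in $E$.

Let $\mathcal F''$ consist of the members that contain $E$, and let $\mathcal F'$ consist of the rest. The family $\mathcal F'$ is nonempty because $\bigcap\mathcal F=\emptyset$. This is a series partition. ∎
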